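# Sharp Rates for Learning Parallel Transport and Holonomy from a Point Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector diffusion maps, sheaf networks and transported averages all use the parallel transport of a data manifold, which must be learned from samples. Minimax rates are known for the manifold, its tangent spaces and its second fundamental form. We determine the rate for transport. Consider an unknown $d$-dimensional $C^k$ submanifold, $k\ge3$, sampled from a Lipschitz density. Up to a choice of basis in each tangent space, the minimax error for transport along geodesics between points at distance at most $r$ is

$$r\,n^{-\frac{k-1}{d}}\,\big(n^{1/d}r\big)^{-\frac{k-1}{2k+d-1}},$$

for every $r$ between the connectivity scale and a constant. This is sharp up to constants for $d\ge3$, and up to a logarithmic factor for $d=2$. Transport can therefore be learned polynomially faster than the tangent spaces on which it acts. The estimator writes the error of a pilot as the holonomy of a thin loop, then estimates that holonomy by averaging in one reference fiber. If a guarantee is required for all paths rather than geodesics, the last factor is lost, and we prove that this loss is unavoidable.

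## 1 Introduction

Carry an arrow around a triangle drawn on a hillside, without ever turning it. It comes back rotated. Now suppose that the hillside is known only through scattered altitude readings. How accurately can the rotation be predicted? The arrow must stay tangent to the ground, so the uncertainty in the slope looks like a natural limit. We show that one can do better, and by exactly how much.

In geometric terms, the hillside is a submanifold $M\subset\mathbb R^D$, the rule for carrying the arrow is *parallel transport*, and the final rotation is *holonomy*. Learning methods encode this structure as one orthogonal matrix for each edge of a neighborhood graph. The matrices refer to arbitrary bases of the tangent spaces, called a *gauge*. Holonomy angles and connection-Laplacian spectra do not depend on that choice.

Singer and Wu (2012) proved that these matrices can be estimated consistently. Aamari and Levrard (2019) found the optimal rates for the manifold, its tangent spaces and its curvature. To our knowledge, the corresponding question for the connection has remained open: what is the optimal rate, and which estimator attains it?

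Our starting point comes from Das and Snášel (2026), who study averages under a *known* connection. They move all observations to one fiber, where ordinary concentration applies. They treat the disagreement between two transports as a holonomy, of size curvature times area. We apply this idea to the transports of the true manifold and of an estimated one. Their tangent planes trace two nearby curves in the Grassmannian. To first order, the holonomy of the ribbon between these curves is linear in the estimation residual, so fresh data can estimate it and remove it.

**Contributions.**

- We determine the minimax rate for geodesic transport as a function of sample size and edge length (Theorem 1). Up to logarithms, it holds for all edges simultaneously (Theorem 2).
- We give a first-order formula for the transport error, including the displacement of the geodesic itself (Theorem 3).
- We prove the matching lower bound for the holonomy of a single triangle, even under uniform sampling (Theorem 4).
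- We find the slower minimax rate for arbitrary paths, up to logarithms, for every $k\ge2$ (Theorem 5).

**Scope and reading guide.** Section 3 defines the problem and the estimator. Sections 4 and 5 state the results, and Section 6 applies them. The appendices contain the full proofs. The results are statistical, and we make no claim about running time.

## 2 Related Work

Singer and Wu (2012, 2017) estimate transport by local PCA followed by orthogonal alignment. For smooth manifolds, their bound on an edge of length $r$ has order $r^3+n^{-3/(d+2)}$. Related constructions appear in manifold unfolding (Budninskiy et al., 2019), disentanglement (Pfau et al., 2020) and sheaf networks (Barbero et al., 2022). These works give no minimax lower bounds.

Minimax manifold estimation was developed by Genovese et al. (2012). For noiseless $C^k$ manifolds, Aamari and Levrard (2019) obtain the exponents $k/d$, $(k-1)/d$ and $(k-2)/d$ for position, tangent spaces and the second fundamental form. Arias-Castro and Chau (2020) and Aamari et al. (2023) study geodesic distances.

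Several of our tools are classical. The projector form of parallel transport goes back to Kato (1950), and the relation between curvature and holonomy to Ambrose and Singer (1953). Correcting a pilot by its estimated first-order error is the one-step method (Bickel et al., 1993). Applying Monte Carlo to an interpolation residual goes back to Bakhvalov (1959). Lemma 2 is a scattered-zeros estimate of the kind proved by Narcowich et al. (2005). The lower bounds use fuzzy hypotheses and Assouad's lemma (Tsybakov, 2009).

## 3 Method

Fix integers $D>d\ge2$ and $k\ge2$. We observe independent points $X_1,\dots,X_n,Y_1,\dots,Y_n$ with law $\mu$, supported on an unknown compact $d$-dimensional submanifold $M\subset\mathbb R^D$ without boundary.

### 3.1 Geometric preliminaries

**Assumption 1 (Smoothness).** For each $p\in M$ there is a $C^k$ map $f_p:\{u\in T_pM:|u|<\tau\}\to(T_pM)^\perp$ with $f_p(0)=0$, $Df_p(0)=0$ and $\|D^jf_p\|\le L$ for $2\le j\le k$. Its graph $\{p+u+f_p(u)\}$ lies in $M$ and contains $M\cap B(p,\tau)$.

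**Assumption 2 (Sampling).** The law $\mu$ has an $L$-Lipschitz density $\rho$ with respect to volume, and $0<\rho_-\le\rho\le\rho_+$.

Let $\mathcal M$ be the class of supports of such laws. For the lower bounds, we take the model to contain the uniform laws on all small $C^k$ perturbations of the unit sphere. This holds when $\tau,\rho_-$ are small enough and $L,\rho_+$ are large enough.

Constants $c,C,\lambda,r_0,n_0$ depend only on the model parameters, and matrix norms are operator norms. Put

$$h_0=n^{-1/d},\qquad h=\lambda\Big(\frac{\log n}{n}\Big)^{1/d},$$

with $\lambda\ge1$ large. **Throughout, $n\ge n_0$ and $h\le r\le r_0$**, with $r_0$ small.

Write $\Pi_x$ for the orthogonal projector onto $T_xM$, and set $A_x[v]=d\Pi_x[\Pi_xv]$. A tangent field $v(t)$ along a path is parallel if $v'=\Pi'v$. Let $P_\gamma$ denote transport along $\gamma$, and $P_{x\to y}$ transport along the minimizing geodesic.

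A *frame field* $V$ assigns to each $x\in M$ a $D\times d$ matrix $V_x$ whose columns form an orthonormal basis of $T_xM$. No continuity is required. In this gauge, transport is the orthogonal matrix

$$Q^V(x,y)=V_y^\top P_{x\to y}V_x .$$

An estimator assigns an orthogonal matrix $\hat Q(x,y)$ to each pair of query points. The minimax risk is

$$R_n(r)=\inf_{\hat Q}\ \sup_\mu\ \inf_V\ \sup_{x,y\in M,\ |x-y|\le r}\mathbb E\,\|\hat Q(x,y)-Q^V(x,y)\| .$$

The field $V$ may depend on $M$ and on the sample, but one field must serve all pairs.

**Relation to tangent-space estimation.** The ambient matrix $P_{x\to y}\Pi_x$ determines $T_xM$, so it cannot be learned faster than tangent spaces can. Working up to gauge removes this obstruction while retaining all holonomy information.

### 3.2 The estimated transport rule

**Pilot.** Fix a countable list of manifolds that is dense in $\mathcal M$ for the Hausdorff distance. Let $\hat M$ be the first one satisfying

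$$\max_i\operatorname{dist}(X_i,\hat M)\le h_0^k,\qquad \max_{p\in\hat M}\min_i|p-X_i|\le h. \tag{1}$$

If none exists, output the identity. Hats denote objects on $\hat M$. Fix a measurable frame field $F$ on $\hat M$ and an $h^k$-net of $\hat M$ with at most $Cn^k$ points. Let $p(x)$ be a nearest net point to $x$.

Given $x,y$, put $p=p(x)$ and $q=p(y)$. If $|p-q|>2r$, output the identity. Otherwise let $\hat\gamma:[0,1]\to\hat M$ be the minimizing geodesic from $p$ to $q$, and let $\ell$ be its length. Let $\hat V(t)$ be the parallel frame along it with $\hat V(0)=F_p$. The plug-in estimate is $\hat Q_0=F_q^\top\hat V(1)$.

**Tilt.** Near $p\in\hat M$, the true manifold will be the graph of $\hat f_p+\psi_p$ for a small residual $\psi_p$. Its tilt relative to the pilot is

$$\Theta_p=B_p+B_p^\top,\qquad B_p=D\psi_p(0)\,\hat\Pi_p .$$

We estimate the tilt from the second half of the sample. Let $K=-\nabla K_0$, where $K_0$ is smooth, radial and supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,k$. Put $b=(\log n/n)^{1/(d+2)}$. Let $\hat\rho(p)$ be the fraction of the $X_i$ in $B(p,b)$, divided by the volume of a $d$-ball of radius $b$, and clipped to $[\rho_-,\rho_+]$.

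For $z\in B(p,c_1)$, with $c_1$ as in Appendix A, put $u=\hat\Pi_p(z-p)$ and $e=z-p-u-\hat f_p(u)$. Define

$$\theta_p(z)=\frac{e\,K(u/\delta)^\top+K(u/\delta)\,e^\top}{\hat\rho(p)\,\delta^{d+1}},\qquad \tilde\Theta_p=\frac1n\sum_{i=1}^n\theta_p(Y_i), \tag{2}$$

where $\theta_p=0$ outside $B(p,c_1)$. The bandwidth $\delta$ is specified below.

**Correction.** For a path $\Theta(t)$ of symmetric matrices, let $w_\Theta:[0,1]\to\mathbb R^d$ vanish at both ends and solve the linear problem

$$w_\Theta''=\hat V'^\top\Delta_\Theta\,\hat\gamma'-\hat V^\top\Delta_\Theta\,\hat\gamma'',\qquad \Delta_\Theta=\Theta+\hat A_{\hat\gamma}[\hat Vw_\Theta]. \tag{3}$$

This is a forced Jacobi equation, which predicts how the geodesic moves. With $[\cdot,\cdot]$ denoting the commutator, set

$$\Lambda(\Theta)=\int_0^1\hat V^\top[\hat\Pi',\Delta_\Theta]\,\hat V\,dt,\qquad \hat Q(x,y)=\hat Q_0\exp\Lambda(\tilde\Theta). \tag{4}$$

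Here $\tilde\Theta$ is evaluated along $\hat\gamma$. The map $\Lambda$ is linear and takes skew-symmetric values, so $\hat Q$ is orthogonal.

## 4 Main results

Define

$$a=\frac{k-1}{2k+d-1}<\frac12,\qquad \delta(s)=s\Big(\frac sr\Big)^{\frac1{2k+d-1}},\qquad \varepsilon(s)=r\,\delta(s)^{k-1}=r\,s^{k-1}\Big(\frac sr\Big)^{a}.$$

**Theorem 1 (Minimax rate for geodesic transport).** *Let $k\ge3$. The estimator (4) with $\delta=\delta(h_0)$ gives $R_n(r)\le C\varepsilon(h_0)$. Conversely,*

$$R_n(r)\ge c\,\varepsilon(h_0)\quad(d\ge3),\qquad R_n(r)\ge c\,\varepsilon(h_0)\,(\log n)^{-\frac{k(k-1)}{2k+1}}\quad(d=2).$$

At a fixed edge length, the exponent of $1/n$ is

$$\frac{k-1}{d}\cdot\frac{2k+d}{2k+d-1}.$$

For $d=k=3$ this equals $3/4$, whereas the tangent-space exponent is $2/3$.

**Theorem 2 (All edges at once).** *Let $k\ge3$ and $\delta=\delta(h)$. With probability at least $1-2n^{-k}$, there is a frame field $V$ such that*

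$$\sup_{x,y\in M,\ |x-y|\le r}\|\hat Q(x,y)-Q^V(x,y)\|\le C\varepsilon(h).$$

**Interpretation of the exponent.** The pilot's residual has size about $h_0^k$ and acts like observation noise. Transport depends on its transverse derivative, averaged along the edge. This resembles derivative estimation in $d-1$ dimensions from $nr$ observations. The optimal bandwidth is *smaller* than the spacing of the sample. Most individual estimates $\tilde\Theta_p$ then see no data at all, and only their integral is accurate.

## 5 Holonomy error and bias–variance decomposition

The following identity compares two transports exactly.

**Lemma 1 (Ribbon identity).** *Let $\Pi(t),\hat\Pi(t)$ be Lipschitz paths of rank-$d$ orthogonal projectors, with parallel frames $V(t),\hat V(t)$. Put $\Delta=\Pi-\hat\Pi$. Then*

$$(\hat V^\top V)'=\hat V^\top(\hat\Pi'\Delta-\Delta\Pi')V .$$

*Proof.* We have $\Pi V'=0$ and $\hat\Pi\hat V'=0$. Hence $\hat V'^\top V=\hat V'^\top\Delta V$ and $\hat V^\top V'=-\hat V^\top\Delta V'$. Substitute $V'=\Pi'V$ and $\hat V'=\hat\Pi'\hat V$, and add. ∎

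The right side is of the order of the ribbon's width times the speed along it. Its leading term is the curvature of the tautological bundle over the Grassmannian.

Call $M$ *$\eta$-close* to $\hat M$ if, near every $p\in\hat M$, it is the graph of $\hat f_p+\psi_p$ with

$$\|D^j\psi_p(0)\|\le C_0\eta^{k-j},\qquad j=0,1,2.$$

For a point $x\in M$ paired with a nearby $p\in\hat M$, we use the frame

$$V_x=\Pi_xF_p\,(F_p^\top\Pi_xF_p)^{-1/2}. \tag{5}$$

**Theorem 3 (First-order holonomy formula).** *Let $k\ge3$, and let $M,\hat M\in\mathcal M$ be $\eta$-close, with $\eta\le r$ sufficiently small. Let $x,y\in M$ and $p,q\in\hat M$ satisfy $|x-y|\le r$ and $|x-p|,|y-q|\le C_0\eta^k$. Then, in the gauge (5),*

$$Q^V(x,y)=\hat Q_0\big(I+\Lambda(\Theta)\big)+O(r\eta^k),$$

*where $\Theta(t)=\Theta_{\hat\gamma(t)}$. The two geodesics stay within $C\eta^{k-1}$ of each other. Constants may also depend on $C_0$.*

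Let $\mathbb E_Y$ denote expectation over the second half of the sample. Taking $\eta=h$ gives

$$\|\hat Q-Q^V\|\le\underbrace{\|\Lambda(\tilde\Theta-\mathbb E_Y\tilde\Theta)\|}_{\text{fluctuation}}+\underbrace{\|\Lambda(\mathbb E_Y\tilde\Theta-\Theta)\|}_{\text{smoothing bias}}+Crh^k. \tag{6}$$

The first term is a centered average of independent matrices acting on one reference fiber.

### 5.1 Minimax lower bounds

For a geodesic triangle in $M$, let $\mathrm{Hol}$ be its holonomy. The number $T(M)=\|\mathrm{Hol}-I\|$ does not depend on the gauge.

**Theorem 4 (One triangle is already hard).** *Let $k\ge3$. There are three points, at mutual distances at most $r$, with the following property. For every statistic $\hat T$, some $M\in\mathcal M$ contains these points and satisfies, under uniform sampling,*

$$\mathbb P\big(|\hat T-T(M)|\ge c\,\varepsilon(h_0)\big)\ge\tfrac15 .$$

*For $d=2$, the threshold is multiplied by $(\log n)^{-k(k-1)/(2k+1)}$.*

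*Proof sketch.* We twist the sphere inside a tube of width $\delta$ around one edge. Many sample points fall in this tube, so we conceal the twist under random bumps of width about $h_0$. For a typical design, a small shift of the bump coefficients reproduces every observation. The bumps largely cancel in the holonomy, while the twist accumulates. Appendix C.2 gives the proof. ∎

### 5.2 Arbitrary paths

Now let the estimator receive any Lipschitz path $\gamma$ in $M$. Define its loss by

$$\mathcal L=\inf_V\ \sup_{\operatorname{length}(\gamma)\le r}\big\|\hat Q(\gamma)-V_{\gamma(1)}^\top P_\gamma V_{\gamma(0)}\big\| .$$

**Theorem 5 (An error floor for arbitrary paths).** *Let $k\ge2$. Transport along the projection of $\gamma$ onto $\hat M$ achieves $\mathcal L\le Crh^{k-1}$ with probability at least $1-n^{-k}$. Every estimator has $\mathbb E\mathcal L\ge crh_0^{k-1}$ for some uniformly sampled $M\in\mathcal M$.*

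A path can weave among unobserved bumps and collect only errors of one sign. Geodesics form too small a family to do this.

## 6 Applications

The following statements hold on the event of Theorem 2.

**Holonomy of polygons.** Consider a geodesic polygon with $m$ edges whose consecutive vertices are within distance $r$. The product of the estimated matrices is within $Cm\varepsilon(h)$ of its holonomy, expressed in the frame at the base point. Indeed, the intermediate frames cancel, and errors in products of orthogonal matrices add.

**Connection Laplacians.** Put symmetric nonnegative weights on edges of length at most $r$, with positive degrees. Use $\hat Q$ for one orientation of each edge and its transpose for the other. Every eigenvalue of the normalized connection Laplacian is then within $C\varepsilon(h)$ of its value under exact transport. To see this, apply the Schur test to the blockwise error in the gauge $V$, followed by Weyl's inequality.

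**Transported means.** Let $s_i\in T_{x_i}M$ satisfy $|s_i|\le B$ and $|x_i-x_0|\le r$. By Theorem 2 and (11) below,

$$\Big|\frac1m\sum_{i=1}^m\hat Q(x_i,x_0)F_{p(x_i)}^\top s_i-V_{x_0}^\top\frac1m\sum_{i=1}^mP_{x_i\to x_0}s_i\Big|\le CB\,\varepsilon(h).$$

This bounds the additional error in the transported mean of Das and Snášel when the manifold is unknown.

## 7 Comparison with Related Works

| Work | Target | Error bound | Lower bound |
|---|---|---|---|
| Singer and Wu (2012) | Transport along an edge | $r^3+n^{-3/(d+2)}$ | None |
| Aamari and Levrard (2019) | Tangent spaces | $h^{k-1}$ | Matches up to logarithms |
| **Theorem 5** | Transport along all paths | $rh^{k-1}$ | Matches up to logarithms |
| **Theorem 1** | Geodesic transport | $rh_0^{k-1}(h_0/r)^a$ | Matches up to constants for $d\ge3$ |

The bound in Theorem 1 never exceeds $r^3$, and it tends to zero even when $r$ is fixed. It improves on the tangent-space rate by the factor $r(h_0/r)^a$. The faster rate uses a Lipschitz density, which Aamari and Levrard do not require.

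## 8 Conclusion

The error made by transporting on an estimated manifold is itself a holonomy. Bounding it by curvature times area gives the optimal rate for arbitrary paths, up to logarithms. Estimating it gives a strictly faster rate for geodesics, and that rate is optimal as well.

**Limitations and outlook.** A logarithmic gap remains for surfaces, and we have not optimized the logarithms in Theorems 2 and 5. The geodesic rate for $k=2$ remains open, because the quadratic term in the ribbon identity is then as large as the linear one. We assume noiseless observations and known model parameters.

## Impact Statement

This work is theoretical. It quantifies the accuracy available to methods that learn a connection from data.

---

**Appendix Roadmap.** Appendix A collects standard facts. Appendix B proves Theorem 3 and all upper bounds. Appendix C proves the lower bounds. No result of Das and Snášel is used in the proofs.

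## A Preliminaries

The following consequences of Assumptions 1 and 2 hold uniformly over the model.

**(F1) Taylor estimates.** For $x,x'\in M$,

$$|(I-\Pi_x)(x'-x)|\le C|x'-x|^2,\qquad \|\Pi_{x'}-\Pi_x\|\le C|x'-x|,\qquad\|A_x\|\le C.$$

If $k\ge3$, then $A$ is $C$-Lipschitz and $\Pi_{x'}=\Pi_x+A_x[x'-x]+O(|x'-x|^2)$. In a graph chart, $\Pi$ is a smooth function of the first derivative of the graph map, and $A$ is a smooth function of its first two derivatives.

**(F2) Mass.** We have $\mu(B(x,s))\ge cs^d$ for $x\in M$ and $s\le c$.

**(F3) Geodesics.** Let $k\ge3$. Points with $|x-y|\le c$ are joined by a unique minimizing geodesic, of length at most $2|x-y|$. It satisfies $\gamma''=A_\gamma[\gamma']\gamma'$.

**(F4) Change of base plane.** The inverse function theorem gives $c_1\in(0,\tau]$ with the following property. Suppose $|p-x|\le c_1/10$, and $T$ is a $d$-plane whose projector is within $1/4$ of $\Pi_x$. Then $M\cap B(p,c_1)$ is contained in a graph over the ball of radius $c_1$ in $p+T$. This graph lies in $M$, has slope at most one, and has derivatives through order $k$ bounded by $C$.

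**(F5) Projection.** Nearest-point projection onto $M$ is well defined and $2$-Lipschitz within distance $c$ of $M$. This follows from (F1) and Federer (1959, Theorems 4.8 and 4.18).

Let $\mu_n$ be the empirical law of the $X_i$. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, §5.1), there is an event $\mathcal E$ of probability at least $1-n^{-k}$ on which every Euclidean ball $B$ satisfies

$$|\mu_n(B)-\mu(B)|\le C\Big(\sqrt{\frac{\mu(B)\log n}{n}}+\frac{\log n}{n}\Big). \tag{7}$$

Finally, integrating twice shows that if $v''=G_1+G_2'$ on $[0,1]$, then

$$\|v\|_\infty\le|v(0)|+|v(1)|+\|G_1\|_{L^1}+2\|G_2\|_\infty. \tag{8}$$

## B Main Theoretical Framework

### B.1 Accuracy of the pilot

Let $\kappa\le1/32$ be a small constant, fixed in the next proof. Call a radius $s\in[h_0,h]$ *admissible at $x\in M$* if every point of $M\cap B(x,s)$ is within $\kappa s$ of some $X_i$.

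For $\lambda$ large, (F2) and (7) show that $h$ is admissible everywhere on $\mathcal E$. On this event, $M$ satisfies (1) with strict inequalities, so the pilot exists.

**Lemma 2 (Scattered zeros).** *Suppose that $s$ is admissible at $x\in M$, and that $p\in\hat M$ satisfies $|p-x|\le s$. Then $M$ is a graph over $p+T_p\hat M$ as in (F4), and*

$$\|D^j\psi_p(u)\|\le Cs^{k-j}\qquad(|u|\le s,\ 0\le j\le k).$$

*Proof.* *Step 1: The tangent planes are close.* Take a unit vector $e\in T_xM$. There are sample points within $\kappa s$ of $x$ and of $x+se/2+f_x(se/2)$. By (1) and (F1), both lie within $Cs^2$ of $p+T_p\hat M$. Subtracting gives $|(I-\hat\Pi_p)e|\le4\kappa+Cs\le1/4$. Thus (F4) applies, and $\|D^k\psi_p\|\le C$.

*Step 2: The residual is small.* Let $u_x=\hat\Pi_p(x-p)$. Every point of $B(u_x,s/2)$ is within $\kappa s$ of a projected sample point. At those sample points, $|\psi_p|\le Ch_0^k\le Cs^k$.

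Let $G$ be the Taylor polynomial of $\psi_p$ at zero of degree $k-1$. Then $|\psi_p-G|\le Cs^k$ on $B(0,3s)$. Put $m=\sup_{B(0,3s)}|G|$. Equivalence of norms on polynomials gives $C_1=C_1(d,k)$ such that

$$m\le C_1\sup_{B(u_x,s/2)}|G|,\qquad \sup_{B(0,3s)}\|DG\|\le C_1m/s.$$

Hence $m\le Cs^k+C_1^2\kappa m$. Choosing $\kappa\le1/(2C_1^2)$ gives $m\le Cs^k$. Norm equivalence and Taylor's theorem now bound all the derivatives. ∎

On $\mathcal E$, apply the lemma with $s=h$. Every $p\in\hat M$ is within $h$ of a sample point, so $M$ is $h$-close to $\hat M$. Every $x\in M$ is within $h$ of $\hat M$, and the lemma improves this distance to $Ch^k$. In particular, $|x-p(x)|\le Ch^k$.

Let $H(x)$ be the smallest admissible radius at $x$ of the form $2^jh_0$, or $h$ if there is none. Cover $M\cap B(x,s)$ by a bounded number of balls of radius $\kappa s/2$ centered on $M$. By (F2), $s$ fails to be admissible with probability at most $Ce^{-cns^d}$. Summing over $j$ gives

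$$\mathbb E\,H(x)^{2k}\le Ch_0^{2k}. \tag{9}$$

### B.2 Proof of Theorem 3

Along $\hat\gamma$, the quantities $\hat\gamma'$, $\hat V'$ and $\hat\Pi'$ are $O(\ell)$, while $\hat\gamma''=O(\ell^2)$ and $\ell\le4r$. The coefficient of $w_\Theta$ in (3) is therefore $O(\ell^2)$. By (8) and contraction, (3) has a unique solution, and

$$\|w_\Theta\|_\infty\le C\ell^2\|\Theta\|_{L^1},\qquad\|\Lambda(\Theta)\|\le C\ell\|\Theta\|_{L^1}. \tag{10}$$

*Step 1: The gauge.* In (5), we have $\|\Pi_x-\hat\Pi_p\|\le C\eta^{k-1}$. Moreover, $I-F_p^\top\Pi_xF_p$ is the Gram matrix of $(\Pi_x-\hat\Pi_p)F_p$. Thus

$$F_p^\top V_x=(F_p^\top\Pi_xF_p)^{1/2}=I+O(\eta^{2k-2}). \tag{11}$$

Let $\gamma$ be the geodesic from $x$ to $y$, with parallel frame $V(t)$ starting at $V_x$. Put $S=\hat V^\top V$. Since $V(1)=V_yQ^V$ and $\hat V(1)=F_q\hat Q_0$,

$$S(0)=I+O(\eta^{2k-2}),\qquad S(1)=\hat Q_0^\top Q^V+O(\eta^{2k-2}). \tag{12}$$

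This step holds for arbitrary paths and for every $k\ge2$.

*Step 2: Pointwise comparison.* For $z\in\hat M$, put $z^*=z+\psi_z(0)\in M$. Closeness and (F1) give

$$\Pi_{z^*}=\hat\Pi_z+\Theta_z+O(\eta^{2k-2}),\qquad A_{z^*}=\hat A_z+O(\eta^{k-2}).$$

Write

$$\zeta=\gamma-\hat\gamma,\qquad w=\hat V^\top\zeta,\qquad \nu=\zeta-\hat Vw,\qquad \Delta=\Pi_\gamma-\hat\Pi_{\hat\gamma}.$$

Initially we know that $\|\zeta\|_\infty\le Cr$. Applying (F1) at $\hat\gamma(t)^*$ yields

$$|\nu|\le C(\eta^k+|\zeta|^2),\qquad\|A_\gamma-\hat A_{\hat\gamma}\|\le C(\eta^{k-2}+|\zeta|), \tag{13}$$

$$\Delta=\Theta+\hat A_{\hat\gamma}[\hat Vw]+O(\eta^k+\eta^{k-2}|\zeta|+|\zeta|^2). \tag{14}$$

*Step 3: Velocities.* Subtracting the geodesic equations gives

$$|\zeta''|\le Cr^2(\eta^{k-2}+|\zeta|)+Cr|\zeta'|.$$

The endpoint conditions give $\|\zeta\|_\infty+\|\zeta'\|_\infty\le C(\eta^k+\|\zeta''\|_\infty)$. For $r_0$ small, we can absorb these terms. Using $\eta\le r$, we obtain

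$$\|\zeta'\|_\infty+\|\zeta''\|_\infty\le Cr^2\eta^{k-2}. \tag{15}$$

*Step 4: Positions.* The columns of $\hat V'$ are normal to $\hat M$, so $w'=\hat V^\top\zeta'+\hat V'^\top\nu$. Also, $\hat V^\top\hat\gamma'$ is constant. Since $\gamma'$ is tangent to $M$ and $\gamma''$ is normal to $M$,

$$w''=\hat V'^\top\Delta\gamma'-\hat V^\top\Delta\gamma''+(\hat V'^\top\nu)'. \tag{16}$$

Put $m=\|\zeta\|_\infty$. By (14), $\|\Delta\|\le C(\eta^{k-1}+m)$. Equations (8), (13) and (16) give

$$m\le C\big(\eta^k+r^2(\eta^{k-1}+m)+m^2\big).$$

Since $m\le Cr$, absorption yields $m\le C\eta^{k-1}$.

We now use $2k-3\ge k$. It follows that $\nu=O(\eta^k)$, that $\Delta=O(\eta^{k-1})$, and that the remainder in (14) is $O(\eta^k)$. By (15), replacing $\gamma',\gamma''$ with $\hat\gamma',\hat\gamma''$ in (16) also costs $O(\eta^k)$. Subtract (3) and apply (8):

$$\|w-w_\Theta\|_\infty\le C\eta^k+Cr^2\|w-w_\Theta\|_\infty.$$

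Consequently, $\Delta=\Delta_\Theta+O(\eta^k)$.

*Step 5: The ribbon.* Equations (13) and (15) give $\Pi'-\hat\Pi'=O(r\eta^{k-2})$. Also, $V=\hat VS+\Delta V$. Lemma 1 therefore gives

$$S'=\hat V^\top[\hat\Pi',\Delta_\Theta]\,\hat V\,S+O(r\eta^k).$$

In particular, $S=I+O(\eta^{k-1})$ throughout. Integrating, and using $\eta^{2k-2}\le r\eta^k$, we find $S(1)=I+\Lambda(\Theta)+O(r\eta^k)$. Combine this with (12). ∎

### B.3 Proof of the upper bounds in Theorems 1 and 2

Condition on the $X_i$ and work on $\mathcal E$. Define $V$ by (5), with $p=p(x)$. The exponential is $1$-Lipschitz on skew-symmetric matrices, and $\|\Lambda(\Theta)\|\le Crh^{k-1}$. Thus Theorem 3 implies (6).

Both bandwidths satisfy $h_0^{1+1/(2k+d-1)}\le\delta\le h\le b$. Moreover,

$$\frac{k}{d(2k+d-1)}<\frac1{2d}\le\frac1{d+2}.$$

For large $n$, it follows that

$$bh^k\le\delta^k,\qquad h^k\le\delta^{k-1}. \tag{17}$$

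*Step 1: Bias.* Fix $p\in\hat M$ and use the graph chart over $T_p\hat M$. On $|u|\le b$, the graph has height $O(b^2)$ and slope $O(b)$. The projected sampling density is therefore $\rho(p^*)+O(b)$. By (7), $\hat\rho(p)=\rho(p^*)+O(b)$ as well.

For $z\in M$, the vector $e$ in (2) equals $\psi_p(u)$, which is $O(h^k)$ on $|u|\le\delta$. The moment conditions on $K_0$ give

$$\delta^{-d-1}\int\psi_p(u)K(u/\delta)^\top du=D\psi_p(0)+O(\delta^{k-1}).$$

Hence

$$\mathbb E_Y\tilde\Theta_p-\Theta_p=O(\delta^{k-1}+bh^k/\delta)=O(\delta^{k-1}).$$

By (10) and (17), the last two terms of (6) are at most $Cr\delta^{k-1}$.

*Step 2: One observation.* Define $Z(z)=\Lambda\big(t\mapsto\theta_{\hat\gamma(t)}(z)\big)$. Then $\Lambda(\tilde\Theta)$ is the average of the $Z(Y_i)$. We may assume $\ell>0$, since otherwise $Z=0$.

For $z\in M$, the matrix $\theta_{\hat\gamma(t)}(z)$ vanishes unless $|z-\hat\gamma(t)|\le2\delta$. By (F3), the set of such $t$ has measure at most $C\delta/\ell$. Equation (10) and Cauchy–Schwarz give

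$$\|Z(z)\|\le Ch^k\delta^{-d},\qquad\|Z(z)\|^2\le C\ell\delta\int_0^1\|\theta_{\hat\gamma(t)}(z)\|^2dt. \tag{18}$$

If $|\psi_p|\le Cs^k$ on $|u|\le\delta$, then

$$\mathbb E_Y\|\theta_p(Y_1)\|^2\le Cs^{2k}\delta^{-d-2}. \tag{19}$$

*Step 3: A fixed pair.* Take $\delta=\delta(h_0)\le h_0$. Theorem 3 gives $|\gamma(t)-\hat\gamma(t)|\le Ch^{k-1}\le h_0$. Lemma 2 therefore allows $s=H(\gamma(t))$ in (19).

The true geodesic $\gamma$ does not depend on the sample, so (9) applies. Using independence in the Frobenius norm, the second moment of the fluctuation on $\mathcal E$ is at most

$$\frac{Cr}{n\,\delta^{d+1}}\int_0^1\mathbb E H(\gamma(t))^{2k}dt\le\frac{Cr\,h_0^{2k+d}}{\delta^{d+1}}=Cr^2\delta^{2k-2}.$$

Off $\mathcal E$, use any frame field. This contributes at most $2n^{-k}\le2\varepsilon(h_0)$. The upper bound in Theorem 1 follows.

*Step 4: All pairs.* Take $\delta=\delta(h)$, and use $s=h$ in (19). The fluctuation depends only on the pair of net points, and there are at most $Cn^{2k}$ such pairs. Apply Bernstein's inequality to each matrix entry and take a union bound. With conditional probability at least $1-n^{-k}$, every fluctuation is at most

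$$C\sqrt{r\,h^{2k+d}\,\delta^{-d-1}}+Ch^{k+d}\delta^{-d}\le Cr\delta^{k-1}.$$

The last inequality uses $r\delta^{2k+d-1}=h^{2k+d}$ and $\delta\le h$. This proves Theorem 2. ∎

### B.4 Proof of the upper bound in Theorem 5

Work on $\mathcal E$, and let $\pi$ be projection onto $\hat M$. Put $\hat\gamma=\pi\circ\gamma$, and use (5) with $p=\pi(x)$. By (F5), $\hat\gamma$ has length at most $2r$. By Lemma 2 and (F1), $\|\Delta\|\le Ch^{k-1}$ along the path.

Lemma 1 gives $\|S(1)-S(0)\|\le Crh^{k-1}$. Equation (12) adds $O(h^{2k-2})$, which is $O(rh^{k-1})$ because $h\le r$. ∎

## C Minimax Lower Bounds

### C.1 Perturbations of the sphere

Parametrize the unit sphere $\mathbb S\subset\mathbb R^{d+1}\subset\mathbb R^D$ near an equator by

$$u(t,y)=\big(\sqrt{1-|y|^2}\cos t,\ \sqrt{1-|y|^2}\sin t,\ y\big),\qquad y\in\mathbb R^{d-1}.$$

Its volume element is $dt\,dy$. For a function $\varphi$ on $\mathbb S$, let $M_\varphi=\{(1+\varphi(u))u:u\in\mathbb S\}$.

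Put $\ell=r/10$, and take the vertices

$$x_0=u(0,0),\qquad x_1=u(\ell,0),\qquad x_2=u\big(0,(\ell,0,\dots,0)\big).$$

Use the frame $(\partial_t,\partial_{y_1},\dots,\partial_{y_{d-1}})$ along the equator, and set $J=e_2e_1^\top-e_1e_2^\top$. By Gauss–Bonnet, the spherical triangle has holonomy $\exp(\pm\alpha J)$, where $\alpha\asymp\ell^2$ is its area.

For a scale $\eta\le h_0$, place $N=\lfloor\ell/(8\eta)\rfloor$ cells

$$\mathcal C_j=\{|t-t_j|\le\eta,\ |y|_\infty\le\eta\}$$

with disjoint interiors in the strip $\ell/4\le t\le\ell/2$. Since $r\ge h$, we have $N\to\infty$ uniformly in $r$. The cells avoid the vertices and the other two edges. In cell $j$, use the coordinates $v=(t-t_j,y)/\eta\in[-1,1]^d$.

Fix three smooth functions:

- $\chi$ is supported in $(-1,1)^d$ and equals one on $[-\frac12,\frac12]^d$.
- $\chi_1\ge0$ is nonzero and supported in $(-\frac12,\frac12)$.
- $g$ is supported in the open unit ball of $\mathbb R^{d-1}$, with $g(0)=0$ and $\nabla g(0)=(1,0,\dots,0)$.

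### C.2 Proof of Theorem 4 and the lower bound in Theorem 1

*Step 1: Two priors.* Set $\eta=h_0$ if $d\ge3$, and $\eta=(n\log n)^{-1/2}$ if $d=2$. Define $\delta$ by

$$\delta^{2k+d-1}=c_*\frac{\eta^{2k}}{nr}. \tag{20}$$

For $c_*$ small, $r\ge h$ implies $\delta\le\eta/2$. Since $n\eta^d\le1$, we also have $(\delta/\eta)^{k-1}\ge cN^{-a}$, where this $c$ depends on $c_*$.

On cell $j$, define

$$\varphi_{\rm noise}=c_0\eta^k\chi(v)\sum_{m\in\mathbb N^d}2^{-|m|}\xi_{j,m}v^m,\qquad\varphi_{\rm sig}=c_0\delta^k\chi_1(v_1)\,g(y/\delta).$$

Both functions vanish off the cells. The coefficients $\xi_{j,m}$ are independent, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

Under hypothesis $\omega\in\{0,1\}$, let $\varphi=\varphi_{\rm noise}+\omega\varphi_{\rm sig}$. Every realization satisfies $\|D^j\varphi\|\le Cc_0\eta^{k-j}$ for $j\le k$. For $c_0$ small, the uniform law on $M_\varphi$ belongs to the model, and $M_\varphi$ is $\eta$-close to $\mathbb S$.

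*Step 2: A common design.* An observation is $(1+\varphi(U))U$, where $U\in\mathbb S$ has density proportional to

$$(1+\varphi)^{d-1}\sqrt{(1+\varphi)^2+|\nabla\varphi|^2}.$$

This expression equals one off the cells and $1+O(\eta^k)$ on them. The cells have total volume $O(\eta^{d-1})$. Replacing all $2n$ directions by independent uniform directions therefore costs $O(n\eta^{k+d-1})=o(1)$ in total variation. We make this replacement.

*Step 3: Concealing the signal.* Condition on the directions $U_i$, and write $v^{(i)}$ for their cell coordinates. For each $U_i$ in the support of $\varphi_{\rm sig}$, form the polynomial

$$L_i(v)=\prod_{l}\frac{\langle v-v^{(l)},\,v^{(i)}-v^{(l)}\rangle}{|v^{(i)}-v^{(l)}|^2},$$

where $l\ne i$ ranges over the other observations in the same cell. It equals one at $v^{(i)}$ and zero at those other observations.

In cell $j$, define the finitely supported coefficients $\beta_{j,m}$ by

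$$\sum_m2^{-|m|}\beta_{j,m}v^m=\sum_i\frac{\varphi_{\rm sig}(U_i)}{c_0\eta^k}L_i(v),$$

summing over observations in that cell's signal support. Since $\chi=1$ on this support, hypothesis $1$ with coefficients $\xi$ produces exactly the same data as hypothesis $0$ with coefficients $\xi+\beta$.

The square root of the coefficient density has a weak derivative of squared $L^2$ norm $\pi^2/4$. A shift by $s$ thus has squared Hellinger distance at most $\pi^2s^2/4$. Squared Hellinger distance is subadditive over independent coordinates. The conditional total variation between the two hypotheses is consequently at most $\frac\pi2\|\beta\|_2$.

The polynomial norm $\|\sum c_mv^m\|_*=\sum2^{|m|}|c_m|$ is submultiplicative. Each factor of $L_i$ has norm at most $3\sqrt d/|v^{(i)}-v^{(l)}|$. For a cell containing $n_j\ge1$ observations, apply Cauchy–Schwarz and the inequality $n_j\le2^{n_j-1}$. Summing over cells gives

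$$\|\beta\|_2^2\le C\Big(\frac\delta\eta\Big)^{2k}\sum_i\mathbf 1\{U_i\in\operatorname{supp}\varphi_{\rm sig}\}\prod_{l\ne i}\Big(1+\frac{18d\,\mathbf 1\{U_l,U_i\text{ share a cell}\}}{|v^{(i)}-v^{(l)}|^2}\Big).$$

Given $U_i$, the factors in the product are independent.

- If $d\ge3$, then $|v|^{-2}$ is locally integrable. Each factor has mean at most $1+C\eta^d$.
- If $d=2$, discard the event that two observations in one cell have $|v^{(i)}-v^{(l)}|<1/n$. Its probability is $O(\eta^2)$. Each truncated factor has mean at most $1+C\eta^2\log n$.

In both cases, the product has bounded mean. The signal support has volume at most $Cr\delta^{d-1}$. By (20), the mean of $\|\beta\|_2^2$, outside the discarded event, is at most

$$C(\delta/\eta)^{2k}\,nr\delta^{d-1}=Cc_*.$$

Fix $c_*$ small enough. Including Step 2, the two mixture laws of the sample are then within $1/2$ in total variation.

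*Step 4: Separating the holonomies.* Apply Theorem 3 with $\hat M=\mathbb S$. At $p\in\mathbb S$,

$$\Theta_p=p\nabla\varphi^\top+\nabla\varphi\,p^\top+O(\eta^{2k-1}).$$

This vanishes along the other two edges. Along the equator, $\hat\Pi'=-(\hat\gamma'p^\top+p\hat\gamma'^\top)$. Hence, up to $O(\ell\eta^{2k-1})$,

$$\hat V^\top[\hat\Pi',\Theta]\hat V=\hat V^\top(\nabla\varphi\,\hat\gamma'^\top-\hat\gamma'\nabla\varphi^\top)\hat V.$$

For the signal, this expression integrates to $\sigma J$, where

$$\sigma=c_0N\eta\,\delta^{k-1}\!\int\chi_1\asymp r\delta^{k-1},\qquad\sigma\ge c\,\eta^kN^{1-a}.$$

There are three other contributions.

- By (10), the signal's term involving $w_\Theta$ is at most $C\ell^2\sigma$. This is at most $\sigma/16$ for $r_0$ small.
- The noise contributes a sum of $N$ independent centered matrices, each of norm $O(\eta^k)$ by (10). Its root mean square is $O(\eta^k\sqrt N)=o(\sigma)$, because $a<1/2$.
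- The deterministic remainders are $O(r\eta^k+\sigma^2)=o(\sigma)$.

Thus, with prior probability $1-o(1)$,

$$\big\|\mathrm{Hol}-\exp\big((\pm\alpha+\omega\sigma)J\big)\big\|\le\sigma/8.$$

We have $\|\exp(sJ)-I\|=2|\sin(s/2)|$, while $\alpha$ is small and $\sigma=o(\alpha)$. Therefore $T(M_\varphi)$ lies within $\sigma/8$ of a deterministic number $T_\omega$, and $|T_1-T_0|\ge3\sigma/4$.

*Step 5: Conclusion.* Test the hypotheses by choosing the $T_\omega$ nearer to $\hat T$. On the event in Step 4, the test is correct whenever $|\hat T-T(M_\varphi)|<\sigma/4$. By Step 3, its error probability is at least $1/4$ under one of the mixtures. Some realization therefore satisfies

$$\mathbb P\big(|\hat T-T(M_\varphi)|\ge\sigma/4\big)\ge1/5.$$

Substituting (20) into $\sigma\asymp r\delta^{k-1}$ proves Theorem 4, including its logarithmic factor for $d=2$.

Finally, given a transport estimator, set

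$$\hat T=\|\hat Q(x_2,x_0)\hat Q(x_1,x_2)\hat Q(x_0,x_1)-I\|.$$

In every gauge, $|\hat T-T(M)|$ is at most the sum of the three edge errors. Taking expectations proves the lower bound in Theorem 1. ∎

### C.3 Proof of the lower bound in Theorem 5

*Step 1: Unobserved twists.* Take $\eta=c_*h_0$. For $\omega\in\{0,1\}^N$, define

$$\varphi_\omega=\omega_jc_0\eta^k\chi_1(v_1)g(y/\eta)\quad\text{on }\mathcal C_j,$$

and let it vanish elsewhere. For $c_0$ small, the uniform laws on these manifolds belong to the model.

Changing one bit changes the law of the sample by at most $Cn\eta^d\le1/2$ in total variation, if $c_*$ is small. Assouad's lemma then gives, for every estimator $\hat\omega$,

$$\max_\omega\mathbb E\,d_{\rm Ham}(\hat\omega,\omega)\ge N/4. \tag{21}$$

*Step 2: Paths that select cells.* For $\mathcal I\subset\{1,\dots,N\}$, let $\gamma_{\mathcal I}$ follow the spherical triangle, with a detour around each cell not in $\mathcal I$. The detour follows the cell boundary on the side $y_1<0$, within the great two-sphere containing the triangle. These loops have length at most $r$. They lie in every $M_{\varphi_\omega}$, because $g(0)=0$.

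Along the equator in cell $j$, the tangent space is spanned by $\partial_t$, by $\partial_{y_2},\dots,\partial_{y_{d-1}}$, and by

$$e_\vartheta=\cos\vartheta\,\partial_{y_1}+\sin\vartheta\,u,\qquad\tan\vartheta=\omega_jc_0\eta^{k-1}\chi_1(v_1).$$

Since $\langle\partial_t^2u,e_\vartheta\rangle=-\sin\vartheta$, crossing the cell adds a rotation $\exp(\omega_j\sigma_0J)$. Here $\sigma_0\asymp\eta^k$ is the value of $\int\sin\vartheta\,dt$ when $\omega_j=1$. The holonomy of $\gamma_{\mathcal I}$ is therefore a planar rotation through the angle

$$\phi_{\mathcal I}(\omega)=\alpha_{\mathcal I}\pm\sigma_0\sum_{j\in\mathcal I}\omega_j .$$

The spherical area $\alpha_{\mathcal I}\asymp\ell^2$ is known, and the sign is fixed by the orientation. Since $N\sigma_0=o(\ell^2)$, all these angles lie in $(0,1)$.

*Step 3: Decoding.* Let $\hat\phi_{\mathcal I}\in[0,1]$ minimize the difference between $2\sin(\phi/2)$ and $\|\hat Q(\gamma_{\mathcal I})-I\|$. Then $|\hat\phi_{\mathcal I}-\phi_{\mathcal I}(\omega)|\le C\mathcal L$ for every $\mathcal I$.

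Choose $\hat\omega$ to minimize $\max_{\mathcal I}|\hat\phi_{\mathcal I}-\phi_{\mathcal I}(\hat\omega)|$. Taking $\mathcal I$ to be the larger of $\{j:\hat\omega_j>\omega_j\}$ and $\{j:\hat\omega_j<\omega_j\}$ gives

$$\tfrac12\sigma_0\,d_{\rm Ham}(\hat\omega,\omega)\le\max_{\mathcal I}|\phi_{\mathcal I}(\hat\omega)-\phi_{\mathcal I}(\omega)|\le C\mathcal L .$$

By (21), some $\omega$ satisfies $\mathbb E\mathcal L\ge cN\sigma_0\ge c'rh_0^{k-1}$. ∎
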